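# A Short Convergence Proof for the Modified Subgradient Algorithm via Sharp Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the primal–dual convergence theorem of Burachik, Gasimov, Ismayilova and Kaya for the modified subgradient algorithm. The setting is theirs: a feasible problem with continuous data and finitely many equality constraints on a compact set, with subproblems solved exactly. The proof uses one linear identity and groups the constraint residuals by orthant. It needs only a Polyak-type lower bound on the step-sizes. Under this bound, in every infinite run the dual values tend to the optimal value and all accumulation points of an auxiliary primal sequence are optimal. The dual sequence converges if and only if a dual solution exists, and its limit is then such a solution.

**Mathematics Subject Classifications.** 90C26, 49M29, 49M37

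**Key words:** Augmented Lagrangian, Nonconvex programming, Polyak step-size, Sharp Lagrangian, Subgradient optimization

## 1. Introduction

The sharp Lagrangian of Rockafellar and Wets [9, Example 11.58] closes the duality gap for a large class of nonconvex problems. Gasimov [8] introduced the *modified subgradient* (MSG) *algorithm* for the resulting dual problem. He showed that the dual values increase, and that they tend to the optimal value for a particular step-size when a dual solution exists.

Burachik, Gasimov, Ismayilova and Kaya [1] proved convergence results for the iterates themselves. Their main theorem [1, Theorem 8] assumes a Polyak-type lower bound on the step-size and a bounded dual sequence. It gives convergence to a dual solution and optimality of the accumulation points of an auxiliary primal sequence. Under an additional upper bound on the step-size, they showed that boundedness is equivalent to the existence of a dual solution [1, Theorems 9 and 10].

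Later work treats inexact subproblems [5] and more general Lagrangians [4]. Burachik, Iusem and Melo [2] use different step-sizes, which do not involve the optimal value, and obtain primal convergence even without dual solutions. Their approach is carried to infinite dimensions in [3, 6]. Dolgopolik [7] gives a general convergence theorem for primal–dual methods, in which asymptotic feasibility of the primal iterates is a hypothesis to be checked. As far as we know, the existing proofs of the equivalence in [1] and of its variants expand the squared distance to an optimal multiplier, and restrict the step-size from above to control the quadratic term.

The proof given here uses no squared distances. Each iteration adds a nonnegative function to the Lagrangian. Summing these functions over the iterations whose residuals lie in one orthant shows that, for arbitrary step-sizes, the dual sequence is bounded as soon as some dual point is at least as good as all the iterates. This is Lemma 2, which we have not found in the literature. It yields the full conclusions of [1, Theorems 8–10] with no upper bound on the step-size. It also gives convergence of the dual values and of the auxiliary primal sequence, in the sense above, without any boundedness assumption. No result from the cited works is used in the proof.

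Section 2 fixes the duality framework. Section 3 recalls the algorithm and two examples which explain the form of the theorem. Section 4 contains the proof, and Section 5 draws a consequence for step-sizes based on an overestimate of the optimal value.

## 2. Preliminaries

Let $X\subset\mathbb R^n$ be compact, and let $f_0:\mathbb R^n\to\mathbb R$ and $f:\mathbb R^n\to\mathbb R^m$ be continuous. The primal problem is

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in X,\ f(x)=0.$$

As in [1, Section 4], we assume throughout that $(P)$ has a feasible point. The norm and inner product are Euclidean. For $z=(u,c)\in Z:=\mathbb R^m\times\mathbb R_+$, the sharp Lagrangian and the dual function are

$$L(x,z):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(z):=\min_{x\in X}L(x,z).$$

We write $X(z)$ for the nonempty set on which this minimum is attained. The dual problem $(P^*)$ is to maximize $H$ over $Z$, and its optimal value is $\overline H:=\sup_Z H$. The solution sets of the two problems are $S(P)$ and $S(P^*)$.

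For feasible $x$ we have $H(z)\le L(x,z)=f_0(x)$. This gives weak duality,

$$\overline H\le \inf P<\infty. \tag{1}$$

## 3. The MSG Algorithm and Motivation

The algorithm of [8] starts from any $z_0=(u_0,c_0)\in Z$ and repeats the following for $k=0,1,\dots$

**Step k.1.** Choose $x_k\in X(z_k)$ and put $g_k:=f(x_k)$. If $g_k=0$, stop.

**Step k.2.** Choose $s_k>0$ and $\varepsilon_k\ge0$, and define $z_{k+1}=(u_{k+1},c_{k+1})$ by

$$u_{k+1}:=u_k-s_kg_k,\qquad c_{k+1}:=c_k+\delta_k,\qquad\text{where }\ \delta_k:=(s_k+\varepsilon_k)\|g_k\|. \tag{2}$$

In [1, 8] the parameter $\varepsilon_k$ is positive. Allowing $\varepsilon_k=0$ includes the classical subgradient method.

Write $H_k:=H(z_k)$. If the algorithm stops at Step k.1, then $x_k$ is feasible and $f_0(x_k)=H_k$, so $x_k\in S(P)$ and $z_k\in S(P^*)$ by (1). Only infinite runs therefore require an analysis. The step-size condition of [1, Theorem 8] is

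$$s_k\ge\eta\,\frac{\overline H-H_k}{\|g_k\|^2}\quad\text{for all }k,\text{ with a fixed }\eta>0. \tag{3}$$

The problems in the next two examples are taken from [1]. They are not needed for the proof.

EXAMPLE 1. Take $X=[-1,1]$, $f_0(x)=|x|$ and $f(x)=1-x^2$. When $0\le c-u<1$ we have $X(u,c)=\{0\}$ and $H(u,c)=c-u$. Together with (1), this gives $\overline H=1$. Start from $z_0=(0,0)$. The choice $s_k=\varepsilon_k=2^{-k}/12$ leads to $H_k\to1/2$, so (3) cannot simply be omitted. The choice $s_k=\varepsilon_k=(1-H_k)/6$ satisfies (3) and leads to $H_k=1-2^{-k}$, but every $x_k$ equals the infeasible point $0$. For this reason the primal statement in [1] concerns points $\tilde x_k\in X(u_k,c_k+\beta)$ with $\beta>0$.

EXAMPLE 2. Take $X=[-1,1]$, $f_0(x)=-|x|$ and $f(x)=x^2/2$. For every $z$, we have $L(x,z)<0$ at small $x\neq0$, while $H(0,c)\ge-1/(2c)$ for $c>0$. Thus $\overline H=0$ and $S(P^*)=\emptyset$. Theorems 8 and 10 of [1] do not apply to this problem, whereas Theorem 1 below does.

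## 4. Existence and Convergence Results

In this section the run is infinite, so that $g_k\ne0$ for all $k$. By (2), iteration $j$ changes the Lagrangian by

$$\Delta_j(x):=L(x,z_{j+1})-L(x,z_j)=\delta_j\|f(x)\|+s_j\langle g_j,f(x)\rangle\ \ge\ 0. \tag{4}$$

The inequality follows from Cauchy–Schwarz, because $\delta_j\ge s_j\|g_j\|$. Hence $\{L(x,z_k)\}$ is nondecreasing for each $x$, and so is $\{H_k\}$.

### 4.1. ANALYSIS WITH ARBITRARY STEP-SIZES

Neither of the two lemmas assumes (3).

LEMMA 1. *If $\{c_k\}$ is bounded, then $s_k\|g_k\|^2\to0$, and $\{z_k\}$ converges to a point $z^*\in Z$ with $H(z^*)\ge H_k$ for all $k$.*

*Proof.* The hypothesis means that $\sum_k\delta_k<\infty$. Since $\|u_{k+1}-u_k\|=s_k\|g_k\|\le\delta_k$, the sequence $\{z_k\}$ converges to some $z^*\in Z$. Also $s_k\|g_k\|^2\le\delta_k\max_X\|f\|\to0$. Finally, (4) gives $L(x,z^*)\ge L(x,z_k)\ge H_k$ for all $x\in X$, so $H(z^*)\ge H_k$. □

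The converse is the key step.

LEMMA 2. *If some $z=(u,c)\in Z$ satisfies $H(z)\ge H_k$ for all $k$, then $\{c_k\}$ is bounded.*

*Proof.* Put $C:=|c-c_0|+\|u-u_0\|$. Since $L(x_k,z_k)=H_k\le H(z)\le L(x_k,z)$, we have

$$\sum_{j<k}\Delta_j(x_k)=L(x_k,z_k)-L(x_k,z_0)\le L(x_k,z)-L(x_k,z_0)\le C\|g_k\|. \tag{5}$$

Fix a closed orthant of $\mathbb R^m$, and let $J$ be the set of indices $j$ for which $g_j$ lies in it. For $j,k\in J$ we have $\langle g_j,g_k\rangle\ge0$, and hence $\Delta_j(x_k)\ge\delta_j\|g_k\|$ by (4). Discard from (5) the nonnegative terms with $j\notin J$ and divide by $\|g_k\|$. This gives

$$\sum_{j\in J,\ j<k}\delta_j\le C\qquad\text{for every }k\in J.$$

Thus $\sum_{j\in J}\delta_j$ is at most $C$ if $J$ is infinite, and is a finite sum otherwise. The $2^m$ orthants cover $\mathbb R^m$, so $\sum_j\delta_j<\infty$. □

### 4.2. STEP-SIZES OF POLYAK TYPE

THEOREM 1 (Primal–Dual Convergence). *In the setting of Section 2, suppose that the MSG algorithm generates an infinite sequence and that (3) holds. Then:*

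(i) *$H_k\to\overline H$.*

(ii) *$\{z_k\}$ is bounded if and only if $S(P^*)\neq\emptyset$. In that case $\{z_k\}$ converges to a dual solution.*

(iii) *If $\beta>0$ and $\tilde x_k\in X(u_k,c_k+\beta)$ for all $k$, then every accumulation point of $\{\tilde x_k\}$ solves $(P)$. Moreover, $\inf P=\overline H$.*

*Proof.* (i) Suppose that $\sup_kH_k<\overline H$. By the definition of $\overline H$, some $z\in Z$ then satisfies $H(z)\ge H_k$ for all $k$. Lemmas 2 and 1, together with (3), give

$$0\le\eta(\overline H-H_k)\le s_k\|g_k\|^2\to0,$$

a contradiction. Hence the nondecreasing sequence $\{H_k\}$ tends to $\overline H$.

(ii) If $\{z_k\}$ is bounded, then by Lemma 1 and (i) it converges to a point $z^*$ with $H(z^*)\ge\overline H$, so $z^*\in S(P^*)$. Conversely, any dual solution satisfies the hypothesis of Lemma 2. If one exists, then $\{c_k\}$ is bounded, and $\{z_k\}$ converges by Lemma 1.

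(iii) The choice of $\tilde x_k$ gives

$$L(\tilde x_k,z_k)+\beta\|f(\tilde x_k)\|=H(u_k,c_k+\beta)\le\overline H.$$

The first term is at least $H_k$, and by (4) it is also at least $L(\tilde x_k,z_0)$. Therefore

$$\beta\|f(\tilde x_k)\|\le\overline H-H_k\qquad\text{and}\qquad L(\tilde x_k,z_0)\le\overline H. \tag{6}$$

Let $\tilde x\in X$ be any accumulation point of $\{\tilde x_k\}$. At least one exists, since $X$ is compact. By (i) and continuity, the first inequality in (6) gives $f(\tilde x)=0$. The second then gives $f_0(\tilde x)=L(\tilde x,z_0)\le\overline H$. By (1), $\tilde x\in S(P)$ and $\inf P=\overline H$. □

REMARK 1. Theorems 6 and 8 of [1] are the case of Theorem 1 in which $\{z_k\}$ is assumed bounded. In that case even Lemma 2 is unnecessary, because (i) follows directly from Lemma 1 and (3). Theorems 9 and 10 of [1] follow from Theorem 1 without their hypothesis $s_k\le2(\overline H-H_k)/\|g_k\|^2$. Theorem 7 of [1] is contained in Lemma 1. Lemma 3 of [1] follows from our two lemmas, with its step-size hypothesis removed.

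REMARK 2. Some ingredients are known and have only been reproved here. Monotonicity of the dual values is due to Gasimov [8]. The link between boundedness and summability is [1, Lemma 1], and we claim no novelty for deducing convergence from it (compare the strong dual convergence in [6]). The sequence $\{\tilde x_k\}$ and the first inequality in (6) come from [1]. The comparison with $z_0$ in the second inequality is in the spirit of [2].

The proof dispenses with the two squared-distance estimates [1, Lemmas 2 and 3], the quasi-Fejér argument of [1, Theorem 7], and the case analysis along subsequences in [1, Theorem 6]. It also needs no saddle point or strong duality theorem. Lemma 2 uses the finiteness of $m$, and we do not address the inexact or infinite-dimensional algorithms of [3, 5, 6].

## 5. Step-Size Selection

In computations, $\overline H$ is replaced by an upper estimate $\widehat H$. As pointed out in [1, Section 5.1], the upper bound on $s_k$ is then lost, and Theorems 9 and 10 of that paper are no longer available. Theorem 1 still applies to every rule satisfying

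$$s_k\ge\eta\,\frac{\widehat H-H_k}{\|g_k\|^2},\qquad\text{with fixed }\eta>0\text{ and }\widehat H\ge\overline H, \tag{7}$$

because (7) implies (3). This covers Cases (ii) and (iii) of [1, Section 5.2]. For a strict overestimate the lemmas give finite termination, a property obtained in [2] for a different rule.

PROPOSITION 1. *In the setting of Section 2, suppose that (7) holds with $\widehat H>\overline H$ whenever Step k.2 is performed. Then the MSG algorithm stops after finitely many iterations if and only if $S(P^*)\ne\emptyset$.*

*Proof.* We saw in Section 3 that stopping produces a dual solution. If a dual solution exists and the run is infinite, then Lemmas 2 and 1 give $s_k\|g_k\|^2\to0$. This contradicts the bound $s_k\|g_k\|^2\ge\eta(\widehat H-\overline H)>0$ given by (7). □
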